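\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=2.3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Fluctuation bounds and optimal metastability for the multi-parameters Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the metastability theorem of Bruno Dinis and Pedro Pinto for the multi-parameters proximal point algorithm in Hilbert spaces. Under weaker hypotheses, we replace their nested recursion by $\lfloor D^2/\eps^2\rfloor$ iterations of the counterfunction, a number which is optimal up to one unit. For monotone parameters we decide exactly when metastability can be upgraded to a uniform bound on the number of $\eps$-fluctuations: this is possible if and only if an explicit growth index $p_*$ is finite. The bound is then polynomial in $1/\eps$, with exponent at most $\max\{3,p_*\}$. This exponent is exact whenever $p_*\geq3$, and the number $3$ cannot be lowered even when $p_*=0$.
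\end{abstract}

\section{Introduction}

In this paper we improve the quantitative convergence theorem of Bruno Dinis and Pedro Pinto \cite{DP} for the multi-parameters proximal point algorithm, and we study how many times the iterates can move by more than a given amount.

The proximal point algorithm finds a zero of a maximal monotone operator by iterating its resolvents $J_c$. Its convergence is weak, by a theorem of Ralph Rockafellar \cite{R}, and need not be strong, by an example of Osman G\"uler \cite{G}. Following an idea of Benjamin Halpern \cite{H}, one obtains strong convergence by pulling the iterates towards an anchor $u$ \cite{KT,X}. Yonghong Yao and Muhammad Aslam Noor \cite{YN} added a relaxation term, which gives
\begin{equation}\label{mPPA}\tag{\textsf{mPPA}}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_nJ_{c_n}z_n+e_n,\qquad \lambda_n+\gamma_n+\delta_n=1 .
\end{equation}
Fenghui Wang and Huanhuan Cui \cite{WC} proved strong convergence when $\lambda_n\to0$, $\sum\lambda_n=\infty$, the sequences $(c_n)$ and $(\delta_n)$ stay away from zero, and the errors are summable or $o(\lambda_n)$.

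Dinis and Pinto extracted from that proof a rate of metastability, that is, a bound on some $n$ for which the iterates are almost constant on $[n,f(n)]$, where $f:\N\to\N$ is a given \emph{counterfunction}. For $\gamma_n\equiv0$, rates of metastability are also known from \cite{LP,P}, and in more general settings from the work of Ulrich Kohlenbach \cite{K20,K22}, Andrei Sipo\c{s} \cite{S}, and Paulo Firmino and Lauren\c{t}iu Leu\c{s}tean \cite{FL}. Nicoleta Dumitru and Leu\c{s}tean \cite{DL} recently treated the three-term iteration for one fixed nonexpansive map, with a number of iterations of the counterfunction of order $\eps^{-4}$.

A bound on the number of $\eps$-fluctuations is strictly stronger information than a rate of metastability, as shown by Kohlenbach and Pavol Safarik \cite{KS}. Bounds of order $\eps^{-2}$ hold for linear ergodic averages in Hilbert spaces \cite{JOR,AR}. As far as we know, none has been published for \eqref{mPPA}.

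We prove two theorems, stated here for the iteration without errors. The first applies to all the parameters allowed in \cite{DP}, and to others. It gives the rate of metastability
\[
(g\circ f)^{(\lfloor D^2/\eps^2\rfloor)}(g(0)),
\]
where $D$ bounds the distances from $u$ and $z_0$ to a zero, and $g$ is explicit and independent of $f$. The number of iterations is optimal up to one unit.

The second theorem is our main result. Suppose that $(c_n)$ is nondecreasing and $(\lambda_n/\delta_n)$ is nonincreasing, and let $\tau_n:=(1-\gamma_n)c_n/\lambda_n$. Then a fluctuation bound independent of the operator exists if and only if, for some $K$ and $p$,
\[
\tau_n\leq K\tau_m\exp\Big(p\sum_{m\leq i<n}\lambda_i\Big)\qquad\text{for all }m\leq n .
\]
In that case there are $O((D/\eps)^{\max\{3,p\}})$ fluctuations, and the auxiliary function $g$ can be dropped from the rate of metastability. Neither entry of the maximum can be improved. The exponent $3$ may be unexpected, because the path $t\mapsto J_tu$, which the iterates follow, has at most $D^2/\eps^2$ fluctuations.

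Our proofs compare the iteration directly with this path, a method that goes back to \cite{H}. The pigeonhole argument for the increasing function $\norm{J_tu-u}^2$ is taken from Kohlenbach's analysis of Browder's theorem \cite[Theorem~4.2]{K11}. The separation of long and short jumps is standard in ergodic theory \cite{JOR,AR}. One of our examples uses a chain of quarter circles, in the spirit of \cite{GL,Hu}.

Section~\ref{sec:prelim} fixes the notation and recalls the result of \cite{DP}. Section~\ref{sec:main} states the theorems and then proves them. Section~\ref{sec:final} discusses particular parameters and what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background on resolvents and on the iteration}

Let $\A$ be a maximal monotone operator on a real Hilbert space $H$, with $S:=\A^{-1}(0)\neq\emptyset$. For $c>0$ let $J_c:=(I+c\A)^{-1}$. Both $J_c$ and $I-J_c$ are nonexpansive, and $\norm{J_cx-x}\leq c\norm{v}$ if $v\in\A x$. As $t\to\infty$, $J_tu$ converges to the projection $P_Su$. Every monotone subset of $H\times H$ extends to the graph of a maximal monotone operator. All these facts can be found in \cite{BC}.

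A \emph{schedule} consists of sequences $c_n>0$, $\lambda_n,\delta_n\in(0,1)$ and $\gamma_n\in[0,1)$ with $\lambda_n+\gamma_n+\delta_n=1$. The exact iteration is
\begin{equation}\label{exact}\tag{\textsf{mPPA}$_{\mathsf e}$}
y_{n+1}=T_ny_n,\qquad T_nx:=\lambda_nu+\gamma_nx+\delta_nJ_{c_n}x,\qquad y_0=z_0 .
\end{equation}
We put
\[
\kappa_n:=\frac{\lambda_n}{\lambda_n+\delta_n},\qquad \tau_n:=\frac{c_n}{\kappa_n},\qquad \Lambda(m,n):=\sum_{m\leq i<n}\lambda_i ,
\]
so that
\begin{equation}\label{ident}
\lambda_n\leq\kappa_n<1,\qquad \lambda_n\tau_n=(\lambda_n+\delta_n)c_n,\qquad \delta_nc_n=(1-\kappa_n)\lambda_n\tau_n .
\end{equation}
The map $T_n$ is $(1-\lambda_n)$-Lipschitz. Hence two sequences which obey the recursion from time $m$ to time $n$ satisfy
\begin{equation}\label{contr}
\norm{x_n-x_n'}\leq e^{-\Lambda(m,n)}\norm{x_m-x_m'} .
\end{equation}

We call $(H,\A,u,y_0)$ a \emph{$D$-problem} if $u$ and $y_0$ lie in a closed ball $B_D$ of radius $D$ centered at a zero of $\A$. This ball is invariant under all $J_c$ and $T_n$. A translation and a dilation reduce any $D$-problem to one with $u=0$ and $D=1$, without changing the schedule. We write
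\[
w_t:=J_tu,\qquad \rho(t):=\norm{w_t-u}^2,\qquad q_n:=\kappa_nu+(1-\kappa_n)w_{\tau_n}.
\]

\begin{lemma}\label{path}
In every $D$-problem the following hold.
\begin{enumerate}[$(i)$]
\item If $v\in\A x$, then $\rho(t)\leq\norm{x-u}^2+t^2\norm{v}^2$. In particular $\rho(t)\leq D^2$.
\item If $0<s<t$, then $\norm{w_t-w_s}^2\leq\frac{t-s}{t+s}(\rho(t)-\rho(s))$. In particular $\rho$ is nondecreasing.
\item $q_n\in B_D$ and $T_nq_n=q_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u=0$, so that $-w_t/t\in\A w_t$. Monotonicity gives $\langle tv+w_t,x-w_t\rangle\geq0$. Thus
\[
\norm{x}^2-\norm{w_t}^2\geq\norm{x-w_t}^2-2t\langle v,x-w_t\rangle\geq-t^2\norm{v}^2,
\]
which is $(i)$. Part $(ii)$ follows from
\[
0\leq2\langle tw_s-sw_t,w_t-w_s\rangle=(t-s)(\rho(t)-\rho(s))-(t+s)\norm{w_t-w_s}^2 .
\]
Finally, $q_n\in B_D$ by convexity. Since $q_n=w_{\tau_n}+c_n(-w_{\tau_n}/\tau_n)$, we have $J_{c_n}q_n=w_{\tau_n}$, and so $T_nq_n=\gamma_nq_n+(\lambda_n+\delta_n)(1-\kappa_n)w_{\tau_n}=q_n$.
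\end{proof}

\subsection{Quantitative notions}

A function $f:\N\to\N$ is called \emph{monotone} if it is nondecreasing, and $f^{(r)}$ denotes its $r$-th iterate.

\begin{definition}
A sequence $(x_n)$ \emph{has $r$ $\eps$-fluctuations} if there are indices $i_1<j_1\leq i_2<j_2\leq\dots\leq i_r<j_r$ with $\norm{x_{i_l}-x_{j_l}}>\eps$ for all $l$. For a fixed schedule, $N(\eps)\in\N\cup\{\infty\}$ is the supremum of the number of $\eps$-fluctuations of $(y_n)$ over all $1$-problems.
\end{definition}

The corresponding supremum over $D$-problems is $N(\eps/D)$.

\begin{remark}\label{flucmeta}
Suppose that $(x_n)$ has at most $r$ $\eps$-fluctuations and that $f$ is monotone. Then one of the intervals $[f^{(j)}(0),f^{(j+1)}(0)]$, $j\leq r$, contains no fluctuation. So there is $n\leq f^{(r)}(0)$ with $\norm{x_i-x_j}\leq\eps$ for all $i,j\in[n,f(n)]$.
\end{remark}

One of the lower bounds uses Esseen's concentration inequality.

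\begin{lemma}[\cite{E}]\label{esseen}
There is an absolute constant $C$ such that, for every real random variable $X$, every $a>0$ and every interval $I$ of length $4a$,
\[
\mathbb P(X\in I)\leq Ca\int_0^{1/a}\big|\mathbb E\,e^{-\ii\omega X}\big|\,d\omega .
\]
\end{lemma}

\subsection{The bound of Dinis and Pinto}\label{sec:DP}

Theorem~3.5 of \cite{DP} assumes a rate $\ell_0$ for $\lambda_n\to0$, a rate of divergence $L$ for $\sum\lambda_n$, an integer $c$ with $\min\{c_n,\delta_n^2\}\geq1/c$, and functions $h,\mathsf C$ with $\lambda_n\geq1/h(n)$ and $c_n\leq\mathsf C(n)$. Given an integer $D\geq\max\{2\norm{u-z_*},\norm{y_0-z_*},1\}$ with $z_*\in S$, it provides a functional $\mu$ such that, for all $k$ and all monotone $f$,
\begin{equation}\label{DPthm}
\exists n\leq\mu(k,f)\ \exists z\in B_D\ \forall i\in[n,f(n)]\ \Big(\norm{y_i-z}^2\leq\frac1{k+1}\Big).
\end{equation}
The definition of $\mu$ has two nested loops. The outer one comes from the projection argument and has length $4096D^4(k+1)^4$. The inner one comes from the case distinction in \cite{WC}. It iterates a majorant of $f$ at least $48cD^2(m+1)^2$ times, where $m$ is the current value of the outer loop. Already for $f(n)=2n+1$ this produces a tower of exponentials whose height grows at least like $k^4$.

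\section{Quantitative analysis}\label{sec:main}

We call a schedule \emph{admissible} if $\sum\lambda_n=\infty$ and $\kappa_n/\min\{1,c_n^2\}\to0$. Equivalently, there are monotone functions $\ell,L,\mathsf C:\N\to\N$ such that
\begin{enumerate}[($Q_1$)]
\item $\forall k\ \forall n\geq\ell(k)\ \big(\kappa_n\leq\min\{1,c_n^2\}/(k+1)\big)$,
\item $\forall k\ \big(\sum_{i=1}^{L(k)}\lambda_i\geq k\big)$,
\item $\forall n\ \big(c_n\leq\mathsf C(n)\big)$.
\end{enumerate}
The hypotheses in Subsection~\ref{sec:DP} imply $(Q_1)$ with $\ell(k):=\ell_0(c^3(k+1))$, because then $\kappa_n\leq c\lambda_n$. Admissibility also allows $c_n\to0$ and $\delta_n\to0$, and we make no use of $h$.

\begin{definition}\label{defg}
Given $D,\eps>0$, define
\[
R:=\Big\lfloor\frac{D^2}{\eps^2}\Big\rfloor,\qquad M:=\Big\lceil\frac{9D^2}{\eps^2-D^2/(R+1)}\Big\rceil,
\]
and, for $m\in\N$,
\[
t(m):=M(m+1)\mathsf C(m),\qquad a(m):=\ell(t(m)^2),\qquad g(m):=L(a(m)+\lceil\ln M\rceil)+1 .
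\]
\end{definition}

\begin{definition}
A schedule is \emph{monotone} if $(c_n)$ is nondecreasing and $(\kappa_n)$ is nonincreasing. For $p\geq0$ we consider the condition
\begin{equation}\label{Gp}\tag{$G_p$}
\exists K\geq1\ \forall m\leq n\ \big(\tau_n\leq Ke^{p\Lambda(m,n)}\tau_m\big).
\end{equation}
The \emph{growth index} $p_*\in[0,\infty]$ is the infimum of the $p$ for which \eqref{Gp} holds.
\end{definition}

With these definitions, our results read as follows.

\begin{theorem}\label{thmA}
\begin{enumerate}[$(i)$]
\item Assume $(Q_1)$--$(Q_3)$. For every $D$-problem, every $\eps>0$ and every monotone $f$,
\[
\exists n\leq(g\circ f)^{(R)}(g(0))\ \exists z\in B_D\ \forall i\in[n,f(n)]\ \big(\norm{y_i-z}\leq\eps\ \wedge\ \norm{J_{c_i}y_i-y_i}\leq2\eps\big).
\]
\item Let $\gamma_n=0$, $c_n=1$ and $\lambda_n=1/((n+3)\ln(n+3))$. Let $r\in\N$ satisfy $r+1<D^2/\eps^2$. For every $\widetilde g:\N\to\N$ there are a $D$-problem and a monotone $f$ such that
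\[
\forall n\leq(\widetilde g\circ f)^{(r)}(\widetilde g(0))\ \exists i,j\in[n,f(n)]\ \big(\norm{y_i-y_j}>2\eps\big).
\]
\end{enumerate}
\end{theorem}

Thus \eqref{DPthm} holds with a single loop of length $R=D^2(k+1)$, and $M=9R(R+1)$. By $(ii)$, $R$ cannot be replaced by $R-2$, nor by $R-1$ if $D^2/\eps^2$ is not an integer.

\begin{theorem}\label{thmB}
Consider a monotone admissible schedule.
\begin{enumerate}[$(i)$]
\item If \eqref{Gp} holds with constant $K$, then $N(\eps)\leq C\eps^{-\max\{3,p\}}$ for all $\eps>0$, where $C$ depends only on $p$, $K$ and $\kappa_0$.
\item If $p_*=\infty$, then $N(1)=\infty$. This remains true if $\A$ is restricted to gradients of smooth convex functions on Euclidean spaces.
\item If $p_*<\infty$, then
\[
\max\{2,p_*\}\leq\limsup_{\eps\to0}\frac{\ln N(\eps)}{\ln(1/\eps)}\leq\max\{3,p_*\}.
\]
\end{enumerate}
Moreover:
\begin{enumerate}
\item[$(iv)$] There is a monotone admissible schedule with $\gamma_n=0$, $c_n=1$ and $p_*=0$ for which $\liminf_{\eps\to0}\eps^3N(\eps)>0$.
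\end{enumerate}
\end{theorem}

Before the proofs we record two consequences. The first is immediate from Theorem~\ref{thmB} and Remark~\ref{flucmeta}.

\begin{corollary}\label{corB}
For a monotone admissible schedule, the following are equivalent: $p_*<\infty$; $N(1)<\infty$; $N(\eps)$ is bounded by a polynomial in $1/\eps$. If \eqref{Gp} holds, then for every $D$-problem and every monotone $f$,
\[
\exists n\leq f^{(r)}(0)\ \forall i,j\in[n,f(n)]\ \big(\norm{y_i-y_j}\leq\eps\big),\qquad r:=\big\lfloor C(D/\eps)^{\max\{3,p\}}\big\rfloor .
\]
\end{corollary}

For $f(n)=2n+1$ this bound is $2^r-1$, a single exponential.

The second consequence concerns errors. If $\sum\norm{e_n}<\infty$ or $\norm{e_n}/\lambda_n\to0$, then $\norm{z_n-y_n}\to0$. An explicit rate is given in \cite[Lemma~3.9]{DP}, where the only property of the schedule that is used is $(Q_2)$.

\begin{corollary}
Consider a $D$-problem with an admissible schedule. Suppose that $\norm{z_n-y_n}\leq\eta$ for all $\eta>0$ and $n\geq\Theta(\eta)$.
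\begin{enumerate}[$(i)$]
\item Let $\widehat g:=\max\{g,\Theta(\eta)\}$. For every monotone $f$ there is $n\leq(\widehat g\circ f)^{(R)}(\widehat g(0))$ such that $\norm{z_i-z_j}\leq2\eps+2\eta$ and $\norm{J_{c_i}z_i-z_i}\leq2\eps+\eta$ for all $i,j\in[n,f(n)]$.
\item The sequence $(z_n)$ has at most $\Theta(\eps/3)+N(\eps/(3D))$ $\eps$-fluctuations.
\end{enumerate}
\end{corollary}

\begin{proof}
For $(i)$, apply Theorem~\ref{thmA} to $m\mapsto f(\max\{m,\Theta(\eta)\})$ and take the maximum of the resulting index and $\Theta(\eta)$. For $(ii)$, at most $\Theta(\eps/3)$ fluctuations begin before $\Theta(\eps/3)$, and the others are $\eps/3$-fluctuations of $(y_n)$.
\end{proof}

\subsection{Arbitrary parameters}

The following inequality takes the place of both the projection argument and the case distinction of \cite{WC,DP}.

\begin{lemma}\label{key}
For every schedule, every $D$-problem, every $t>0$ and every $n$,
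\[
\norm{y_{n+1}-w_t}^2\leq(1-\lambda_n)\norm{y_n-w_t}^2+\lambda_n\Big[\rho(t)-(1-\kappa_n)\rho\Big(\frac{c_n}{\sqrt{\kappa_n}}\Big)\Big]+\frac{4D^2c_n}{t}.
\]
\end{lemma}

\begin{proof}
Take $u=0$ and omit the index $n$. Put $w:=w_t$, $x:=J_cy$ and $v:=(y-x)/c\in\A x$. Expanding the square of a convex combination,
\[
\norm{Ty-w}^2=\lambda\rho(t)+\gamma\norm{y-w}^2+\delta\norm{x-w}^2-V,
\]
where
\[
V=\gamma\big(\lambda\norm{y}^2+\delta\norm{y-x}^2\big)+\lambda\delta\norm{x}^2\geq\Big(\frac{\gamma\lambda\delta}{\lambda+\delta}+\lambda\delta\Big)\norm{x}^2=\lambda(1-\kappa)\norm{x}^2 .
\]
By monotonicity, $\langle v,x-w\rangle\geq-\langle w,x-w\rangle/t\geq-2D^2/t$. Therefore
\[
\norm{x-w}^2=\norm{y-w}^2-c^2\norm{v}^2-2c\langle v,x-w\rangle\leq\norm{y-w}^2-c^2\norm{v}^2+\frac{4D^2c}{t}.
\]
Since $\delta=\lambda(1-\kappa)/\kappa$, we obtain
\[
\norm{Ty-w}^2\leq(1-\lambda)\norm{y-w}^2+\lambda\rho(t)-\lambda(1-\kappa)\Big(\norm{x}^2+\frac{c^2}{\kappa}\norm{v}^2\Big)+\frac{4D^2c}{t}.
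\]
Now apply Lemma~\ref{path}$(i)$.
\end{proof}

\begin{remark}\label{conv}
For an admissible schedule, letting $t\to\infty$ gives $\norm{y_{n+1}-P_Su}^2\leq(1-\lambda_n)\norm{y_n-P_Su}^2+o(\lambda_n)$. As $\sum\lambda_n=\infty$, it follows that $y_n\to P_Su$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thmA}]
$(i)$ Let $m_0:=0$ and $m_{j+1}:=f(g(m_j))$. This sequence is nondecreasing. Since $0\leq\rho\leq D^2$, there is $j\leq R$ with
\[
\rho(t(m_{j+1}))-\rho(t(m_j))\leq\frac{D^2}{R+1}.
\]
Put $n:=g(m_j)\leq g(m_R)=(g\circ f)^{(R)}(g(0))$, so that $f(n)=m_{j+1}$. Put also $a:=a(m_j)$, $t:=t(m_{j+1})$ and $z:=w_t$.

For $i\geq a$, condition $(Q_1)$ gives $\kappa_i\leq1/M$ and $c_i/\sqrt{\kappa_i}\geq t(m_j)$. So the square bracket in Lemma~\ref{key} is at most $D^2/(R+1)+D^2/M$ at these indices. By $(Q_2)$ we have $n>a$ and $\Lambda(a,n)\geq\ln M$. By $(Q_3)$ we have $\sum_{i\leq f(n)}c_i\leq t/M$. Iterating Lemma~\ref{key} from $a$ to $i\in[n,f(n)]$ therefore yields
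\[
\norm{y_i-z}^2\leq\frac{4D^2}{M}+\Big(\frac{D^2}{R+1}+\frac{D^2}{M}\Big)+\frac{4D^2}{M}\leq\eps^2 .
\]
Moreover $\norm{J_{c_i}z-z}\leq c_iD/t\leq D/M\leq\eps$, because $M\geq\sqrt M\geq3D/\eps$. Since $I-J_{c_i}$ is nonexpansive, $\norm{J_{c_i}y_i-y_i}\leq2\eps$.

$(ii)$ For a large integer $b$, let $\omega:=\pi/b$ and $a:=\lceil b/\ln b\rceil$. Consider $\A x=\ii\omega x$ on the real Hilbert space $\mathbb C$, with $u=y_0=1$. Then $y_{n+1}=\lambda_n+(1-\lambda_n)y_n/(1+\ii\omega)$, and induction gives
\[
|y_a-1|\leq a\omega,\qquad |y_b-(1+\ii\omega)^{-(b-a)}y_a|\leq2\Lambda(a,b).
\]
As $b\to\infty$ we have $a\to\infty$ and $\Lambda(a,b)\to0$. Hence $y_a\to1$ and $y_b\to-1$.

By enlarging $\widetilde g$ we may assume that it is monotone and that $\widetilde g(n)\geq n$. Let $d:=D/\sqrt{r+1}>\eps$ and $m_0:=\widetilde g(0)$. For $j=0,\dots,r$ choose a planar problem as above, dilated by $d$, with indices $m_j\leq a_j<b_j$ and $|y_{a_j}-y_{b_j}|>2\eps$, and put $m_{j+1}:=\widetilde g(b_j)$. The orthogonal sum of these $r+1$ problems is a $D$-problem. Define $f(n):=b_j$ for the least $j\leq r$ with $n\leq m_j$, and $f(n):=b_r$ for $n>m_r$. Then $f$ is monotone and $(\widetilde g\circ f)^{(r)}(\widetilde g(0))=m_r$. For every $n\leq m_r$, the interval $[n,f(n)]$ contains one of the pairs $a_j,b_j$.
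\end{proof}

\subsection{First case: finite growth index}\label{sec:first}

We begin with the upper bound. Fix a monotone admissible schedule satisfying \eqref{Gp}. Increasing $p$ if necessary, we assume $p\geq3$. Fix a $1$-problem with $u=0$, so that the points of $B_1$ have norm at most $2$. Up to Proposition~\ref{upper}, the letter $C$ stands for constants which depend only on $p,K,\kappa_0$.

We divide $\N$ into the finite nonempty intervals
\[
I_k:=\{n:k\leq\Lambda(0,n)<k+1\},\qquad n_k:=\min I_k,
\]
which we call \emph{blocks}. If $i\in I_l$, $n\in I_k$ and $i\leq n$, then
\begin{equation}\label{blocks}
|\Lambda(i,n)-(k-l)|<1,\qquad \tau_i\leq\tau_n\leq Ke^{p(k-l+1)}\tau_i .
\end{equation}
Define
\[
b_k:=\sum_{n\in I_k}\norm{q_{n+1}-q_n},\qquad d_k:=\max_{n\in I_k}\norm{y_n-q_n},\qquad \theta_k:=b_k+d_k .
\]

\begin{lemma}\label{track}
The sequence $(q_n)$ has at most $4/\eps^2$ $\eps$-fluctuations, and $\sum_k\theta_k^2\leq C$.
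\end{lemma}

\begin{proof}
For $m\leq n$ we have $\norm{q_n-q_m}\leq(\kappa_m-\kappa_n)+\norm{w_{\tau_n}-w_{\tau_m}}$. By Lemma~\ref{path},
\[
\norm{q_n-q_m}^2\leq2(\kappa_m-\kappa_n)+2(\rho(\tau_n)-\rho(\tau_m)).
\]
Over non-overlapping intervals the right-hand sides add up to at most $4$, which proves the first claim.

Next we combine Lemma~\ref{path}$(ii)$ with $\frac{t-s}{t+s}\leq\frac12\ln\frac ts$ and the Cauchy--Schwarz inequality:
\[
b_k\leq(\kappa_{n_k}-\kappa_{n_{k+1}})+\Big(\frac12\ln\frac{\tau_{n_{k+1}}}{\tau_{n_k}}\Big)^{1/2}\big(\rho(\tau_{n_{k+1}})-\rho(\tau_{n_k})\big)^{1/2}.
\]
The logarithm is bounded by \eqref{blocks}, so $\sum b_k^2\leq C$. Since $T_nq_n=q_n$,
\[
\norm{y_{n+1}-q_{n+1}}\leq(1-\lambda_n)\norm{y_n-q_n}+\norm{q_{n+1}-q_n}.
\]
Together with \eqref{blocks} this gives $d_k\leq2e^{-k}+e^2\sum_{l\leq k}e^{-(k-l)}b_l$. By Young's convolution inequality, $\sum d_k^2\leq C$.
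\end{proof}

To count the fluctuations inside a block we need to bound the speed of an orbit. Put
\[
h_n(y):=\frac{y-(1-\kappa_n)J_{c_n}y}{c_n},\qquad\text{so that}\qquad y-T_ny=\lambda_n\tau_nh_n(y).
\]

\begin{lemma}\label{speed}
For all $y\in B_1$, $\ \norm{h_{n+1}(T_ny)}\leq(1-\lambda_n)\norm{h_n(y)}+2(1/\tau_n-1/\tau_{n+1})$.
\end{lemma}

\begin{proof}
As $T_n$ is $(1-\lambda_n)$-Lipschitz, $\norm{h_n(T_ny)}\leq(1-\lambda_n)\norm{h_n(y)}$. So it suffices to show, for all $y\in B_1$, that
\begin{equation}\label{change}
\norm{h_{n+1}(y)}\leq\norm{h_n(y)}+2(1/\tau_n-1/\tau_{n+1}).
\end{equation}
Write $c,\kappa$ and $c',\kappa'$ for the parameters at $n$ and $n+1$. Put
\[
x:=J_cy,\quad x':=J_{c'}y,\quad h:=h_n(y),\quad \widetilde h:=\frac{y-(1-\kappa)x'}{c'},\quad \xi:=\Big(\frac\kappa c-\frac\kappa{c'}\Big)x .
\]
Then $h-\kappa x/c\in\A x$ and $\widetilde h-\kappa x'/c'\in\A x'$. Monotonicity gives
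\[
\langle\widetilde h-h+\xi,x'-x\rangle\geq\frac{\kappa}{c'}\norm{x'-x}^2\geq0 .
\]
Since $(1-\kappa)(x'-x)=ch-c'\widetilde h$, the point $\widetilde h$ lies in the ball which has the segment from $h-\xi$ to $(c/c')h$ as a diameter. Using $c\leq c'$ we get
\[
\norm{\widetilde h}\leq\tfrac12\norm{(1+c/c')h-\xi}+\tfrac12\norm{(1-c/c')h-\xi}\leq\norm{h}+\norm{\xi}\leq\norm{h}+2\Big(\frac\kappa c-\frac\kappa{c'}\Big).
\]
Adding $\norm{h_{n+1}(y)-\widetilde h}\leq2(\kappa-\kappa')/c'$ gives \eqref{change}.
\end{proof}

Applied from time $0$, this lemma only gives a bound on the length per block which grows exponentially. We therefore restart the iteration. Let $y^0:=y$. For $l\geq1$, let $(y^l_n)_{n\geq n_l}$ obey the recursion \eqref{exact} with initial value $y^l_{n_l}:=q_{n_l}$.

\begin{lemma}\label{restart}
For $l\leq k$ we have
\[
\max_{n\in I_k}\norm{y_n-y^l_n}\leq e^{1-(k-l)}\theta_l,\qquad \sum_{n\in I_k}\norm{y^l_{n+1}-y^l_n}\leq Ce^{(p-1)(k-l)} .
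\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{contr} and \eqref{blocks}. For the second, note that $h_{n_l}(y^l_{n_l})=0$ if $l\geq1$, while $\norm{h_0(y_0)}\leq2/c_0=2/(\kappa_0\tau_0)$. Also $\sum_{i\in I_j}(1/\tau_i-1/\tau_{i+1})\leq1/\tau_{n_j}$. Thus Lemma~\ref{speed} and \eqref{blocks} give, for $n\in I_k$,
\[
\tau_n\norm{h_n(y^l_n)}\leq C\sum_{j=l}^ke^{-(k-j)}\frac{\tau_n}{\tau_{n_j}}\leq Ce^{(p-1)(k-l)} .
\]
Multiply by $\lambda_n$ and use $\sum_{n\in I_k}\lambda_n<2$.
\end{proof}

\begin{proposition}\label{upper}
The sequence $(y_n)$ has at most $C\eps^{-p}$ $\eps$-fluctuations.
\end{proposition}

\begin{proof}
There are none if $\eps\geq2$. Let $\eps<2$ and fix a family of $\eps$-fluctuations.

Consider first a fluctuation $(i,j)$ with $i\in I_k$, $j\in I_{k'}$ and $k<k'$. One of $d_k$, $d_{k'}$ and $\norm{q_i-q_j}$ exceeds $\eps/3$. Each block occurs at most once in the role of $I_k$ and at most once in the role of $I_{k'}$. By Lemma~\ref{track} there are at most $C\eps^{-2}$ such fluctuations.

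Now let $I_k$ be a block containing both ends of some fluctuation. Then $\eps<2d_k+b_k\leq2\theta_k$. Hence there is a least $m=m(k)\leq k$ with
\begin{equation}\label{charge}
e^{1-(k-m)}\theta_m>\eps/4 .
\end{equation}
Put $l:=\max\{m-1,0\}$. Then $\norm{y_n-y^l_n}\leq\eps/4$ on $I_k$: this is trivial if $l=0$, and otherwise follows from Lemma~\ref{restart} and the minimality of $m$. So $y^l$ moves by more than $\eps/2$ across each fluctuation inside $I_k$. By Lemma~\ref{restart} there are at most $C\eps^{-1}e^{(p-1)(k-m)}$ of them.

For fixed $m$, inequality \eqref{charge} restricts $k$ to $e^{k-m}<4e\theta_m/\eps$. Summing the geometric series in $k$, and then over $m$, bounds the number of fluctuations inside blocks by
\[
C\eps^{-1}\sum_m(\theta_m/\eps)^{p-1}\leq C\eps^{-p}\Big(\sum_m\theta_m^2\Big)^{(p-1)/2}\leq C\eps^{-p},
\]
where we used $p-1\geq2$.
\end{proof}

We turn to the converse, in which $p$ denotes the exponent of a given fluctuation bound.

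\begin{proposition}\label{lower}
Consider a monotone admissible schedule with $p_*<\infty$. If $p\geq2$ and $N(\eps)\leq C_0\eps^{-p}$ for all $\eps>0$, then $p_*\leq p$.
\end{proposition}

\begin{proof}
Fix $p_0$ and $K$ for which $(G_{p_0})$ holds. In this proof $C$ depends only on $C_0$ and $p$. Let $y_n=y_n(\omega)$ be the iteration for $\A x=\ii\omega x$ on $\mathbb C$, with $u=y_0=1$ and $\omega>0$. Then $y_{n+1}=\lambda_n+\chi_ny_n$, where
\begin{equation}\label{chi}
\chi_n=\gamma_n+\frac{\delta_n}{1+\ii\omega c_n}=1-\lambda_n\Big(1+\ii\omega\tau_n\frac{1-\kappa_n}{1+\ii\omega\tau_n\kappa_n}\Big).
\end{equation}

\emph{Step 1.} We show that for every $W\geq1$ and all $n$ large enough in terms of $W$,
\begin{equation}\label{decay}
|y_n(\omega)|\leq C(\omega\tau_n)^{-1/p}\qquad\text{whenever }0<\omega\leq W/\tau_n .
\end{equation}
Put $s:=\omega\tau_n$ and $\alpha:=|y_n|\leq1$. If $\alpha\leq100/s$, then $\alpha\leq(100/s)^{1/p}$. So assume $\alpha>100/s$, whence $100<s\leq W$. Take $n$ so large that $\kappa_n\leq1/W$. Here $q_j=\kappa_j+(1-\kappa_j)/(1+\ii\omega\tau_j)$. By monotonicity of the schedule, $\sup_{j\geq n}|q_j|$ and $\sum_{j\geq n}|q_{j+1}-q_j|$ are both at most $\kappa_n+1/s\leq2/s$. From $y_{j+1}-q_j=\chi_j(y_j-q_j)$ and $|\chi_j|\leq1$ we get
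\[
|y_j-\Pi_jy_n|\leq6/s\quad(j\geq n),\qquad\text{where }\Pi_j:=\chi_n\cdots\chi_{j-1}.
\]

Let $n'$ be least with $\Lambda(n,n')\geq1$. For $n\leq j<n'$ we have $s\leq\omega\tau_j\leq Ke^{p_0}W$. So \eqref{chi} gives
\[
\chi_j=\exp\big(-\lambda_j(1+\ii\omega\tau_j+o(1))\big)\qquad\text{as }n\to\infty,
\]
uniformly in these $j$ and $\omega$. For large $n$ it follows that $|\Pi_j|\geq1/3$ on $[n,n']$, and that the argument of $\Pi_j$ decreases there by at least $s-1$, in steps smaller than $2-\pi/2$. We can thus find at least $s/3$ consecutive intervals, over each of which the argument changes by an amount in $[\pi/2,2]$. Across each of them $(y_j)$ moves by at least $\sqrt2\alpha/3-12/s>\alpha/3$. Hence $s/3\leq C_0(3/\alpha)^p$, which is \eqref{decay}.

\emph{Step 2.} We interpret $y_n$ as a characteristic function. Let $X_0:=0$. Independently at each step, obtain $X_{n+1}$ from $X_n$ as follows: reset to $0$ with probability $\lambda_n$, do nothing with probability $\gamma_n$, and add an exponential variable of mean $c_n$ with probability $\delta_n$. Then $y_n(\omega)=\mathbb Ee^{-\ii\omega X_n}$. Also $\mathbb EX_{n+1}\leq(1-\lambda_n)\mathbb EX_n+\lambda_n\tau_n$ by \eqref{ident}, so $\mathbb EX_n\leq\tau_n$.

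Fix $r>1$ and put $W:=Ke^{p_0r}$. Let $m\leq n$ with $\Lambda(m,n)\leq r$, so that $\tau_n\leq W\tau_m$, and let $m$ be large in terms of $r$. With probability $\prod_{m\leq i<n}(1-\lambda_i)\geq e^{-r}/2$ there is no reset at the steps $m,\dots,n-1$. This event is independent of $X_m$. Conditionally on it, $X_n=X_m+Y$ with $Y$ independent of $X_m$ and
\[
\operatorname{Var}Y\leq\sum_{m\leq i<n}\frac{2\delta_ic_i^2}{1-\lambda_i}\leq2\sum_{m\leq i<n}\lambda_i\kappa_i\tau_i^2\leq2r\kappa_mW^2\tau_m^2\leq\frac{\tau_m^2}{2}.
\]
By the inequalities of Markov and Chebyshev, the events $X_m\in[0,2\tau_m]$ and $|Y-\mathbb EY|\leq\tau_m$ each have conditional probability at least $1/2$. So $X_n$ belongs to a fixed interval of length $4\tau_m$ with probability at least $e^{-r}/8$. Lemma~\ref{esseen} and \eqref{decay} now give
\[
e^{-r}\leq C\tau_m\int_0^{1/\tau_m}(\omega\tau_n)^{-1/p}\,d\omega\leq2C(\tau_m/\tau_n)^{1/p}.
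\]
That is, $\tau_n\leq C_1e^{pr}\tau_m$, with $C_1\geq1$ independent of $r$.

Any interval $[m,n]$ splits into at most $1+\Lambda(m,n)/(r-1)$ pieces on which $\Lambda$ is at most $r$. The finitely many small indices only affect the constant in the growth condition. Therefore $p_*\leq(pr+\ln C_1)/(r-1)$, and we let $r\to\infty$.
\end{proof}

\subsection{Second case: infinite growth index}

When $p_*=\infty$, the iteration can pass through many scales while the anchor has almost no effect. We use these scales to imitate a long sequence of projections.

\begin{proposition}\label{infinite}
Consider a monotone admissible schedule with $p_*=\infty$, and let $M\geq1$ be an integer. There is a $1$-problem in $\mathbb R^{M+1}$, with $\A$ the Lipschitz gradient of a convex function, for which $(y_n)$ has $M$ $1$-fluctuations.
\end{proposition}

\begin{proof}
Put $\bar\tau_0:=\tau_0$ and $\bar\tau_{n+1}:=(1-\lambda_n)\bar\tau_n+\lambda_n\tau_n$, so that $0<\bar\tau_n\leq\tau_n$. If $\tau_n\leq K\bar\tau_n$ for all $n$, then $\bar\tau_{n+1}\leq(1+K\lambda_n)\bar\tau_n$, and hence $\tau_n\leq Ke^{K\Lambda(m,n)}\tau_m$ for $m\leq n$. This contradicts $p_*=\infty$, so
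\begin{equation}\label{liminf}
\liminf_{n\to\infty}\bar\tau_n/\tau_n=0 .
\end{equation}

\emph{Step 1: the half-spaces.} Let $\mathbf e_0,\dots,\mathbf e_M$ be the standard basis. Divide each quarter circle from $\mathbf e_l$ to $\mathbf e_{l+1}$ into $k$ arcs of angle $\alpha=\pi/(2k)$. List the division points in order as $\xi_0,\dots,\xi_r$, where $r=Mk$. Choose $k$ so large that $(\cos\alpha)^r\geq0.9$, and define
\[
x_j:=(\cos\alpha)^j\xi_j,\qquad F_j:=\{x:\langle x_{j-1}-x_j,x\rangle\leq0\}\quad(1\leq j\leq r).
\]
If $\xi_j=\cos\vartheta\,\mathbf e_l+\sin\vartheta\,\mathbf e_{l+1}$ with $0<\vartheta\leq\pi/2$, then $x_{j-1}-x_j$ is a positive multiple of $\sin\vartheta\,\mathbf e_l-\cos\vartheta\,\mathbf e_{l+1}$. So $x_j$ is on the boundary of $F_j$, and $x_i\in F_j$ for all $i\geq j$. Let $P_j$ be the projection onto $F_j$. For $x$ on the segment $[x_{j-1},x_j]$ we conclude that
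\begin{equation}\label{segment}
P_ix=x\ \ (i<j),\qquad P_jx=x_j,\qquad \norm{x-P_ix}\leq1\ \ (i>j).
\end{equation}

\emph{Step 2: the scales.} Choose $R\geq1$ with $(r^2+r+2)/R+re^{-R}\leq1/8$. Let $i_0$ be an index with $\kappa_{i_0}\leq1/2$, to be specified, and put $\sigma_1:=R\bar\tau_{i_0}$. For $j=1,\dots,r$, given $i_{j-1}$ and $\sigma_j$, let $i_j$ be least with
\[
\sum_{i_{j-1}\leq n<i_j}\mu_{j,n}\geq R,\quad\text{where }\mu_{j,n}:=\frac{\delta_nc_n}{c_n+\sigma_j}<1,\qquad\text{and put}\quad\sigma_{j+1}:=R\sum_{i_{j-1}\leq n<i_j}\delta_nc_n\geq\sigma_j .
\]
Write $\beta_j:=\sigma_j/\tau_{i_{j-1}}$. By \eqref{ident}, $\lambda_n\leq2\delta_nc_n/\tau_n\leq2\mu_{j,n}(\kappa_{i_0}+\beta_j)$ for $n\geq i_{j-1}$. This shows that $i_j$ exists and that
\[
\Lambda(i_{j-1},i_j)\leq2(R+1)(\kappa_{i_0}+\beta_j).
\]
Also $\beta_{j+1}\leq R\Lambda(i_{j-1},i_j)$, again by \eqref{ident}. By induction, $\Lambda(i_0,i_r)\leq C(r,R)(\kappa_{i_0}+\bar\tau_{i_0}/\tau_{i_0})$. Using \eqref{liminf} and $\kappa_n\to0$, we choose $i_0$ so that $\Lambda(i_0,i_r)\leq1/R$.

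\emph{Step 3: the orbit.} Let $u=y_0:=x_0$ and $\A:=\sum_{j=1}^r(I-P_j)/\sigma_j$. This operator is the gradient of $\sum_j\operatorname{dist}(\cdot,F_j)^2/(2\sigma_j)$, and $\A0=0$. We have $\norm{T_nu-u}\leq\delta_nc_n\norm{\A u}\leq\lambda_n\tau_nr/\sigma_1$. By induction $\norm{y_n-u}\leq r\bar\tau_n/\sigma_1$, so $\norm{y_{i_0}-x_0}\leq r/R$.

Fix $j\in[1,r]$. Put $\bar y_{i_{j-1}}:=x_{j-1}$ and, for $i_{j-1}\leq n<i_j$,
\[
\bar x_n:=\bar y_n-\frac{c_n}{c_n+\sigma_j}(\bar y_n-x_j),\qquad \bar y_{n+1}:=(1-\delta_n)\bar y_n+\delta_n\bar x_n=\bar y_n-\mu_{j,n}(\bar y_n-x_j).
\]
These points lie on $[x_{j-1},x_j]$, and $\norm{\bar y_{i_j}-x_j}\leq e^{-R}$. Since $\bar x_n+c_n(\bar x_n-x_j)/\sigma_j=\bar y_n$, property \eqref{segment} gives
\[
\norm{J_{c_n}\bar y_n-\bar x_n}\leq\norm{\bar y_n-(\bar x_n+c_n\A\bar x_n)}\leq c_nr/\sigma_{j+1}.
\]
Hence $\norm{T_n\bar y_n-\bar y_{n+1}}\leq2\lambda_n+\delta_nc_nr/\sigma_{j+1}$. As $T_n$ is nonexpansive, summation gives
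\[
\norm{y_{i_j}-x_j}\leq\norm{y_{i_{j-1}}-x_{j-1}}+2\Lambda(i_{j-1},i_j)+r/R+e^{-R}.
\]
By the choice of $R$, we get $\norm{y_{i_j}-x_j}\leq1/8$ for all $j$. This finishes the proof, because $\norm{x_{lk}-x_{(l+1)k}}\geq0.9\sqrt2>5/4$ for $0\leq l<M$.
\end{proof}

\subsection{A cubic lower bound}

Let $\gamma_n=0$ and $c_n=1$. Divide $\N$ into consecutive \emph{plateaus}, the $k$-th of length $\lceil k(3/2)^k\rceil$ for $k\geq1$, and put $\lambda_n:=(2/3)^k$ on the $k$-th plateau. This schedule is monotone and admissible, and it satisfies the conditions of Wang and Cui. If $m$ and $n$ are $j$ plateaus apart, then $\tau_n/\tau_m=(3/2)^j$ and $\Lambda(m,n)\geq j(j-1)/2$. So $p_*=0$.

The plan is to make a single drop of $\lambda_n$ cause $1/\eta$ jumps of size about $\eta$, while $\rho$ increases by only $O(\eta^2)$. This can then be repeated $1/\eta^2$ times. We first build one such stage in continuous time.

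Let $E:=L^2([0,1];\mathbb C)$, regarded as a real Hilbert space. Let $\Omega$ be multiplication by $\ii\omega$, where $\omega$ is the variable. This is a skew-adjoint operator of norm $1$. Put $\phi(\omega):=\sqrt{30}(1-\omega)$ and $v:=\Omega\phi$. Then $\norm{\phi}^2=10$, $\norm{v}=1$ and $\langle\phi,v\rangle=0$. Fix an integer $M\geq20$, and define
\[
\eta:=1/M,\qquad b:=v+\tfrac32\eta\phi,\qquad \B x:=M\Omega(x-b).
\]
Thus $\B v=-\frac32v$, $\langle b,v\rangle=1$ and $\norm{b}^2=1+22.5\eta^2<1.03^2$.

\begin{lemma}\label{stage}
The solution of $x'=-x-\B x$ with $x(0)=v$ satisfies, for $s\in[0,1]$,
\[
\norm{x(s)-v}\leq4\eta,\qquad\langle x(s),v\rangle\geq1,\qquad\langle\B x(s),b\rangle\leq-\tfrac14 .
\]
Moreover, $\norm{x(s+\eta)-x(s)}\geq\eta/11$ for $0\leq s\leq1-\eta$.
\end{lemma}

\begin{proof}
We have $x'(s)=\frac12e^{-s}e^{-sM\Omega}v$. Put $Z(s):=\int_0^se^{-rM\Omega}v\,dr=\eta(\phi-e^{-sM\Omega}\phi)$. Integration by parts gives
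\[
2(x(s)-v)=e^{-s}Z(s)+\int_0^se^{-r}Z(r)\,dr,
\]
which is an average of values of $Z$. Since $\norm{Z}\leq2\sqrt{10}\,\eta$, the first inequality follows. For $T=Ms>0$ we compute
\[
\langle Z(s),v\rangle=30\eta\int_0^1\omega(1-\omega)^2\sin(\omega T)\,d\omega=\frac{60\eta}{T^4}\big(T(2+\cos T)-3\sin T\big).
\]
This is nonnegative by the Cusa--Huygens inequality: the function $T-3\sin T/(2+\cos T)$ vanishes at $0$ and has derivative $(1-\cos T)^2/(2+\cos T)^2$. This proves the second inequality. The third follows from
\[
-\langle\B x,b\rangle=\langle x+x',b\rangle\geq1-(4\eta+\tfrac12)\norm{b}\geq\tfrac14 .
\]
Finally, $\langle e^{-T\Omega}v,v\rangle\geq\cos1$ for $0\leq T\leq1$, and so
\[
\norm{x(s+\eta)-x(s)}=e^{-s}\norm{x(\eta)-v}\geq e^{-s}\langle x(\eta)-v,v\rangle\geq\frac{\eta\cos1}{2e^{s+\eta}}\geq\frac{\eta}{11}.\qedhere
\]
\end{proof}

The second and third inequalities of the lemma are what allows many copies of the stage to be joined into one monotone operator.

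\begin{proposition}\label{cubic}
For the schedule above, $N(e^{-16}/M)\geq M^3$ for all integers $M\geq20$.
\end{proposition}

\begin{proof}
Let $r:=M^2$ and $H:=E\oplus(v^\perp)^r$, where $v^\perp$ is the real orthogonal complement of $v$ in $E$. We define linear isometries $U_1,\dots,U_{r+1}:E\to H$. The map $U_1$ is the inclusion. The map $U_{j+1}$ sends $v$ to $U_jb/\norm{b}$ and identifies $v^\perp$ with the $j$-th additional summand. Put
\[
\alpha_j:=\big((1+\eta^2)\norm{b}\big)^{j-r-1}\in[e^{-13},1],\qquad V_j:=\alpha_jU_j .
\]
Then $V_{j+1}v=(1+\eta^2)V_jb$. For $l>j$, the space $U_l(v^\perp)$ is orthogonal to $U_jE$. Using $\langle b,v\rangle=1$, we find that for $l>j$ and $\widetilde x\in E$ the orthogonal projection of $V_l\widetilde x$ onto $U_jE$ is
\begin{equation}\label{proj}
\vartheta V_jb,\qquad\text{where }\vartheta=(1+\eta^2)^{l-j}\langle\widetilde x,v\rangle .
\end{equation}

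By Lemma~\ref{stage}, the compact curve $x([0,1])$ lies in the interior of
\[
X:=\{x\in E:\ \norm{x}\leq2,\ \langle x,v\rangle\geq1-\eta^2/4,\ \langle\B x,b\rangle\leq-1/8\}.
\]
Choose integers $2\leq k_1<\dots<k_r$, with $k_1$ large, such that the numbers $\mu_j:=(2/3)^{k_j}$ satisfy $\mu_{j+1}\leq e^{-26}\eta^3\mu_j/256$. Put $\mu_{r+1}:=0$ and
\[
\Gamma:=\{(V_jx,\ \mu_jV_j\B x):\ x\in X,\ 1\leq j\leq r+1\}.
\]

We check that $\Gamma$ is monotone. For two pairs with the same $j$, this holds because $\Omega$ is skew-adjoint. Let $j<l$ and $x,\widetilde x\in X$. In \eqref{proj} we have $\vartheta\geq(1+\eta^2)(1-\eta^2/4)\geq1+\eta^2/2$. Since $\langle\B x,x-b\rangle=0$,
\[
\langle V_j\B x,V_jx-V_l\widetilde x\rangle=\alpha_j^2\langle\B x,x-\vartheta b\rangle=\alpha_j^2(1-\vartheta)\langle\B x,b\rangle\geq e^{-26}\eta^2/16 .
\]
On the other hand, $\norm{V_l\B\widetilde x}\leq4M$ and $\norm{V_jx-V_l\widetilde x}\leq4$. Therefore
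\[
\langle\mu_jV_j\B x-\mu_lV_l\B\widetilde x,\ V_jx-V_l\widetilde x\rangle\geq\mu_je^{-26}\eta^2/16-16M\mu_l\geq0 .
\]

Let $\A$ be a maximal monotone extension of $\Gamma$, and let $u=y_0:=0$. The unit vector $V_{r+1}v$ is a zero of $\A$, so this is a $1$-problem.

Fix $j\leq r$, write $\mu:=\mu_j$, and let $m$ be the first index of plateau $k_j$. On the preceding plateau $\tau_n=2/(3\mu)$. Since $v\in X$ and $v+\frac23\B v=0$, we have $w_{\tau_n}=V_jv$ there, and so $q_n=(1-\frac32\mu)V_jv$. By \eqref{contr},
\begin{equation}\label{start}
\norm{y_m-V_jv}\leq2e^{-(k_j-1)}+\tfrac32\mu .
\end{equation}
Define $x_0:=v$ and $x_{n+1}:=(1-\mu)(I+\mu\B)^{-1}x_n$ in $E$. As $\B$ is affine and continuous, this is a first-order scheme for the equation in Lemma~\ref{stage}. Thus $x_n$ and $(I+\mu\B)^{-1}x_n$ are both within $O(\mu)$ of $x(n\mu)$ for $n\leq1/\mu$, with a constant depending only on $M$. For $k_1$ large, the points $(I+\mu\B)^{-1}x_n$ therefore belong to $X$. By the definition of $\Gamma$ we then have $J_1V_jx_n=V_j(I+\mu\B)^{-1}x_n$, that is, $T_{m+n}V_jx_n=V_jx_{n+1}$.

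By \eqref{contr} and \eqref{start}, the quantity $\max_{n\leq1/\mu}\norm{y_{m+n}-V_jx(n\mu)}$ tends to $0$ as $k_1\to\infty$, uniformly in $j$. Consider the indices $m+\lfloor i\eta/\mu\rfloor$, $0\leq i\leq M$. Since $e^{-13}/11>e^{-16}$, Lemma~\ref{stage} shows that for $k_1$ large they give $M$ jumps of size greater than $e^{-16}\eta$ inside plateau $k_j$. There are $M^2$ such plateaus.
\end{proof}

\subsection{Assembling the proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
Parts $(i)$ and $(ii)$ are Propositions~\ref{upper} and \ref{infinite}. Part $(iv)$ follows from Proposition~\ref{cubic}, as $N$ is nonincreasing. The upper bound in $(iii)$ follows from $(i)$.

For the lower bound $2$, let $1\leq r<\eps^{-2}$ be an integer. Consider $\A x=\omega x$ on $\mathbb R$, with $u=y_0=r^{-1/2}>\eps$. For fixed $n$ we have $y_n\to u$ as $\omega\to0$. For fixed $\omega>0$ we have $y_n\to0$, by Remark~\ref{conv}. So a suitable $\omega$ produces an $\eps$-fluctuation after any prescribed time. An orthogonal sum of $r$ such problems shows that $N(\eps)\geq r$.

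Finally, let $p$ exceed the limit superior in $(iii)$. Then $p>2$, and $N(\eps)\leq C_0\eps^{-p}$ for some $C_0$ and all $\eps>0$. Proposition~\ref{lower} gives $p_*\leq p$.
\end{proof}

\section{Final remarks}\label{sec:final}

All the results apply to the Halpern-type proximal point algorithm, which is the case $\gamma_n\equiv0$. The growth index is easy to compute for the usual parameters. Let $\gamma_n$ be constant, $c_n=(n+1)^\beta$ and $\lambda_n=a(n+n_0)^{-\alpha}$, where $\beta\geq0$, $a>0$, $0<\alpha\leq1$ and $n_0$ is large enough. Then $\tau_n$ has order $(n+1)^{\alpha+\beta}$. Hence $p_*=0$ if $\alpha<1$, and $p_*=(1+\beta)/a$ if $\alpha=1$.

For instance, take $\gamma_n=0$ and $c_n=1$. With $\lambda_n=1/(n+2)$ there are $O(\eps^{-3})$ fluctuations. With $\lambda_n=1/(10(n+1))$ the exponent is exactly $10$. With $\lambda_n=1/((n+3)\ln(n+3))$ there is no uniform bound at all. The same failure occurs for every monotone admissible schedule with $c_n=2^n$. In all these cases the iteration converges and Theorem~\ref{thmA} applies. So the hypotheses of Wang and Cui alone do not allow metastability to be replaced by a fluctuation bound.

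Two questions remain open. If $p_*<3$, we only locate the exponent of an individual schedule in the interval $[\max\{2,p_*\},3]$. Our cubic example relies on the sudden drops of $\lambda_n$, and smoother schedules may have a smaller exponent. Also, the criterion of Theorem~\ref{thmB} is proved only for monotone schedules, and we have no characterization for oscillating ones.

\end{document}
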